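# The stacked PWLR graph representation: log₄ n + O(1) relabelings are necessary and sufficient to identify all n-node trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the Persistent Weisfeiler-Lehman Random walk (PWLR) representation is from identifying unweighted trees with constant initial labels. Almost every such tree has a non-isomorphic twin with the same PWLR vectors for every choice of the two iteration numbers. We then stack the scheme, allowing an arbitrary node-wise relabeling between consecutive diffusions. Assuming exact arithmetic, identifying all $n$-node trees takes $\log_4 n+O(1)$ relabelings, and identifying a uniformly random tree takes $\log_4\ln n+O(1)$ with high probability. In both cases the lower and upper bounds differ by an additive constant. The lower bounds extend to other degree-normalized diffusions. They also show that alternating the Weisfeiler-Lehman and random walk operators without relabeling needs $\Omega(\sqrt n)$ alternations in the worst case.

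## 1 Introduction

Trees are a basic test for graph representations. The Weisfeiler-Lehman (WL) procedure identifies every tree (Immerman & Lander, 1990), although it may need linearly many rounds of hashing. Many representations replace hashing by linear diffusion, which is cheap to iterate and accepts continuous labels. The PWLR scheme of Park et al. (2022) is one of them. It applies $k_1$ averaging steps and $k_2$ random walk steps, and then records the persistent homology of the resulting edge differences.

**[Related Works]** Schwenk (1973) showed that almost every tree has a cospectral mate, by exchanging one small limb for another. McKay (1977) and Botti & Merris (1993) extended this to the Laplacian and to immanantal polynomials, and Matsen & Evans (2012) treated binary trees. Their limbs are the base case of our construction.

The closest work on node features is by Fuhlbrück et al. (2024), who study identification by walk counts. They prove that almost every tree has two nodes, not related by an automorphism, with the same numbers of walks and closed walks. These results involve neither products of different diffusions nor nonlinear relabeling.

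As for iteration numbers, higher-dimensional WL procedures identify graphs of bounded treewidth in $O(\log n)$ rounds (Grohe & Verbitsky, 2006). Arvind et al. (2024) and Gai et al. (2025) study depth hierarchies of spectral refinements on general graphs. All these procedures read data attached to pairs or tuples of nodes. A PWLR node receives only linear combinations of node labels.

**[Motivation]** Park et al. interpret their averaging operator as a representation of unfolding trees, and their random walk operator as a source of degree information. Since $k_1$ and $k_2$ are unrestricted, every node sees the whole graph. We ask whether this makes up for the absence of hashing on trees and, if it does not, how much hashing must be restored.

**[Contributions]** For unweighted trees with constant initial labels, we prove the following.

- **Sharp relabeling numbers**: $\log_4 n+O(1)$ in the worst case, and $\log_4\ln n+O(1)$ for almost every tree (Theorem 2.2).
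- **Explicit twin trees** with $O(q^24^r)$ nodes, which withstand $r$ relabelings with $q$ diffusion phases between them (Theorem 2.4).
- A **fourfold growth inequality** for differences between subtrees, which shows that the base $4$ is optimal (Theorem 2.6).

## 2 Stacked Persistent Weisfeiler-Lehman Random Walk Representation

**[Algorithm]** Let $T$ be an unweighted tree on $n\ge3$ nodes, with adjacency matrix $A$ and degree matrix $D$. Given a matrix $X$ whose rows are node labels, the PWLR features are

$$X^{[k_1,k_2]}:=(M^\top)^{k_2}M^{k_1}X,\qquad M:=(D+I)^{-1}(A+I).$$

An edge $uv$ has height $\|X^{[k_1,k_2]}(u)-X^{[k_1,k_2]}(v)\|_p$. On a tree every edge merges two components, so the vector $\varphi_{H_0}$ is the sorted list of all heights, shifted by a fixed bias. The reduced vector $\varphi_{H_0,Opt}$ sums these numbers according to the degrees of the endpoints. The $H_1$ vectors are trivial.

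**Definition 2.1 (Stacked PWLR scheme).** A scheme with $r$ *relabelings* consists of arbitrary vector-valued maps $\Theta_1,\dots,\Theta_r$. It computes

$$X_0:=\mathbf 1,\qquad X_i(v):=\Theta_i\Big(\big(X_{i-1}^{[k_1,k_2]}(v)\big)_{k_1,k_2\ge0}\Big),$$

and outputs the PWLR vectors of $X_r$ for all $k_1,k_2$ and $p$. Two non-isomorphic $n$-node trees are *$r$-twins* if every such scheme gives them the same output. We denote by $R(T)$ the least $r$ for which $T$ has no $r$-twin.

The original representation is the case $r=0$. A relabeling may leave the labels unchanged, so $(r+1)$-twins are also $r$-twins.

**Theorem 2.2 (Relabeling numbers).**

1. For every $n\ge3$,
$$\lfloor\log_4 n\rfloor-5\ \le\ \max_{|T|=n}R(T)\ \le\ \lceil\log_4 n\rceil+6.$$
2. Let $\mathbf T_n$ be a uniformly random tree on $\{1,\dots,n\}$, and let $\ell:=\lfloor\log_4\ln n\rfloor$. With probability tending to $1$,
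$$\ell-6\ \le\ R(\mathbf T_n)\ \le\ \ell+10.$$

Each upper bound is achieved by a single scheme that depends only on $n$.

In particular, almost every tree has a twin for the original representation. The theorem is proved in Appendix D.4 from the three statements below.

**[Twin Trees]** The lower bounds hold for a larger class of architectures.

**Definition 2.3.** A *degree-local operator* has the form $S=f_1(D)Af_2(D)+f_3(D)$, where $f_1,f_2,f_3$ are fixed real functions of the degree and $f_1,f_2$ never vanish. A *$(q,r)$-scheme* is defined as in Definition 2.1, with the operators $(M^\top)^{k_2}M^{k_1}$ replaced by all products $S_q^{k_q}\cdots S_1^{k_1}$ of powers of degree-local operators. Each of the $q$ factors is a *phase*.

The operators $M$, $M^\top$, $A$ and the usual Laplacians are degree-local. Hence $(2,r)$-schemes include stacked PWLR. They also include $r$-layer networks that alternate polynomial filters of any order in these operators with node-wise nonlinearities.

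A *limb* is a component left by deleting an edge, rooted at its end of that edge. Write $[H,H']$ for the rooted tree whose two branches are $H$ and $H'$. Starting from the 33-node binary trees $\mathcal A_0,\mathcal B_0$ of Appendix B, define

$$\mathcal A_{j+1}:=\big[[\mathcal A_j,\mathcal A_j],[\mathcal B_j,\mathcal B_j]\big],\qquad \mathcal B_{j+1}:=\big[[\mathcal A_j,\mathcal B_j],[\mathcal A_j,\mathcal B_j]\big].\tag{1}$$

This is a tree version of the Prouhet–Thue–Morse doubling. By induction, $\mathcal A_j$ and $\mathcal B_j$ are non-isomorphic and have $34\cdot4^j-1$ nodes each.

**Theorem 2.4 (Twin trees).** Let $q$ be a power of two and $r\ge0$. Put $J:=\log_2q+r+2$ and $s:=544\,q^24^r$. In any tree, replacing a limb $\mathcal A_J$ by $\mathcal B_J$ preserves the output of every $(q,r)$-scheme. Consequently:

1. For every $n>s$, there are two non-isomorphic $n$-node trees of maximum degree $3$ that no $(q,r)$-scheme distinguishes.
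2. If $s\le\frac12\ln n$, then with probability tending to $1$ there is an $n$-node tree, not isomorphic to $\mathbf T_n$, that no $(q,r)$-scheme distinguishes from $\mathbf T_n$.

For $r=0$, it follows that identification needs $\Omega(\sqrt n)$ phases in the worst case and $\Omega(\sqrt{\ln n})$ for almost every tree, however long each phase runs. The proof is in Appendix D.1.

**[Subtree Refinement]** For the upper bounds, fix $n$ and consider all $n$-node trees together. Let $c_0$ be the constant coloring. Let $c_{i+1}(v)$ be the family of all PWLR features of $v$, when the labels are the one-hot encoding of $c_i$. Only finitely many colors occur, so $r$ relabelings compute $c_r$. We say that $c_i$ *determines* a quantity if nodes of equal color, in the same or in different trees, have equal values of it.

A *centroid* is a node whose removal leaves components with at most $n/2$ nodes. A tree has one centroid or two adjacent ones, and we call them its *roots*. Depth means distance to the nearest root. A non-root node $v$ has a parent $p(v)$ and a subtree $T_v$ with fewer than $n/2$ nodes.

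For a function $b$ on the nodes, define the power series

$$Gb:=\sum_{k\ge0}z^{k+1}M^k(D+I)^{-1}b,\qquad \gamma:=G\mathbf 1_{\rm roots}.\tag{2}$$

For a non-root node $v$, let $u_0,u_1,\dots,u_h=v$ be the path from its root. Set

$$\chi_0(v):=\big(\gamma(u_0),\dots,\gamma(u_h)\big),\qquad \chi_{j+1}(v):=\big(m_j(u_1),\dots,m_j(u_h)\big),$$

where $m_j(u)$ is the vector that counts the nodes of each $\chi_j$-color in $T_u$. After five initial relabelings, each further relabeling performs one step of this refinement.

**Proposition 2.5.** For every $j\ge0$, the coloring $c_{j+5}$ determines the depth of each node and the $\chi_j$-color of each non-root node.

In (1), hiding a difference for one more round multiplies the size by four. The next theorem shows that this cost cannot be reduced.

**Theorem 2.6 (Fourfold growth).** Let $u,u'$ be non-root nodes with $\chi_j(u)=\chi_j(u')$. Then either $m_j(u)=m_j(u')$ or

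$$\|m_j(u)-m_j(u')\|_1\ge4^j.$$

If moreover $j\ge1$ and $2|T_u|\le4^j$, then $T_u$ and $T_{u'}$ are isomorphic as rooted trees.

The proofs are in Appendices D.2 and D.3.

## 3 Conclusion

Unlimited diffusion does not let the PWLR representation identify trees. It does reduce the required number of hashing steps to $\log_4 n+O(1)$, and other degree-local diffusions with boundedly many phases can save only an additive constant.

These results concern exact distinguishability. The upper bounds give no numerical stability, and the statements on random trees take effect only for very large $n$. We also prove no matching upper bound on the number of phases when $r=0$. Whether $O(\sqrt n)$ phases suffice in that case is left open.

## References

- Arvind, V., Fuhlbrück, F., Köbler, J., and Verbitsky, O. On a hierarchy of spectral invariants for graphs. *STACS*, 2024.
- Botti, P. and Merris, R. Almost all trees share a complete set of immanantal polynomials. *Journal of Graph Theory*, 17:467–476, 1993.
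- Fuhlbrück, F., Köbler, J., Verbitsky, O., and Zhukovskii, M. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690, 2024.
- Gai, J., Du, Y., Zhang, B., Maron, H., and Wang, L. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- Graham, R. L. and Lovász, L. Distance matrix polynomials of trees. *Advances in Mathematics*, 29:60–88, 1978.
- Grohe, M. and Verbitsky, O. Testing graph isomorphism in parallel by playing a game. *ICALP*, 2006.
- Immerman, N. and Lander, E. Describing graphs: a first-order approach to graph canonization. In *Complexity Theory Retrospective*, 1990.
- Matsen, F. A. and Evans, S. N. Ubiquity of synonymity: almost all large binary trees are not uniquely identified by their spectra or their immanantal polynomials. *Algorithms for Molecular Biology*, 7:14, 2012.
- McKay, B. D. On the spectral characterisation of trees. *Ars Combinatoria*, 3:219–232, 1977.
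- Park, S. W., Choi, Y. Y., Joe, D., Choi, U J., and Woo, Y. The PWLR graph representation: a persistent Weisfeiler-Lehman scheme with random walks for graph classification. arXiv:2208.13427, 2022.
- Ralaivaosaona, D. and Wagner, S. Repeated fringe subtrees in random rooted trees. *ANALCO*, 2015.
- Schwenk, A. J. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 275–307, 1973.

# Appendix

- Appendix A lists the notation.
- Appendix B constructs and verifies the base pair.
- Appendix C covers elimination on trees and limbs of random trees.
- Appendix D contains the proofs.

## A Notations

| Notation | Meaning |
|---|---|
| $d(v)$, $p(v)$, $T_v$ | Degree, parent and subtree of $v$ |
| $r$, $q$ | Number of relabelings, and of phases between them |
| $\mathcal A_j,\mathcal B_j$ | The limbs defined in (1) |
| $c_i$ | The coloring after $i$ injective relabelings |
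| $\chi_j$, $m_j$ | The subtree refinement and its count vectors |
| $G$, $\gamma$ | The power series defined in (2) |

## B Example

Let $\circ$ be a single node. For indeterminates $\zeta_1,\zeta_3$, define the *response* of a rooted binary tree by

$$g(\circ):=\zeta_1^{-1},\qquad g([H,H']):=\big(\zeta_3-g(H)-g(H')\big)^{-1}.\tag{3}$$

Abbreviate $\bullet:=[\circ,\circ]$ and $\langle H\rangle:=[H,\circ]$. Put

$$E:=\langle\langle\bullet\rangle\rangle,\qquad F:=[\langle\bullet\rangle,\langle\bullet\rangle],\qquad K:=\langle[\bullet,\bullet]\rangle,$$

$$\mathcal A_0:=\big[F,\langle[E,\langle K\rangle]\rangle\big],\qquad \mathcal B_0:=\big[K,[E,\langle\langle F\rangle\rangle]\big].$$

Both trees have 16 internal nodes and 17 leaves. They are non-isomorphic, because their roots split the leaves as $6+11$ and $5+12$. Exchangeable limbs of this kind are due to McKay (1977) and Matsen & Evans (2012). We claim no novelty for this pair, and verify the property we need directly.

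**Lemma B.1.** $g(\mathcal A_0)=g(\mathcal B_0)$.

*Proof.* Let $a:=\zeta_3-1/\zeta_1$ and $c:=\zeta_3-2/\zeta_1$. Then $\zeta_3=2a-c$, $g(\bullet)=1/c$ and $g(\langle H\rangle)=1/(a-g(H))$. Put

$$N:=a^2c-a-c,\qquad \sigma:=ac-c^2-1,\qquad \Delta:=N+a\sigma.$$

The recursion gives

$$g(E)=\frac{ac-1}{N},\qquad x:=g(F)=\frac{ac-1}{\Delta},\qquad y:=g(K)=\frac{2ac-c^2-2}{\Delta}.$$

Let $e:=2a-c-g(E)$ and $\kappa:=ae-1$. Expanding gives $e-a=(a^2-1)\sigma/N$, and hence $\kappa=(a^2-1)\Delta/N$. Therefore

$$\frac{e-a}{\kappa}=\frac{\sigma}{\Delta}=y-x.\tag{4}$$

By (4), the expressions $\kappa(a-y)-a$ and $\kappa(a-x)-e$ have a common value $Q$. The larger branches of $\mathcal A_0$ and $\mathcal B_0$ have responses

$$\frac{e(a-y)-1}{Q}=\frac{eQ+1}{\kappa Q}\qquad\text{and}\qquad\frac{a(a-x)-1}{Q}=\frac{aQ+1}{\kappa Q}.$$

The first exceeds the second by $(e-a)/\kappa=y-x$. The smaller branches have responses $x$ and $y$, so the sums at the two roots agree. ∎

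This is an identity of rational functions. It remains valid under every scalar substitution for which the denominators in (3) are nonzero.

## C Mathematical Background

### C.1 Elimination on trees

Let $Z_d$ be square matrices indexed by degrees. On a rooted tree, consider the system

$$Z_{d(v)}w(v)-\sum_{u\sim v}w(u)=b(v).\tag{5}$$

Standard Gaussian elimination from the leaves defines

$$g_v:=\Big(Z_{d(v)}-\sum_{u:\,p(u)=v}g_u\Big)^{-1},\qquad \psi_v:=g_v\Big(b(v)+\sum_{u:\,p(u)=v}\psi_u\Big).\tag{6}$$

Substituting the children into (5) shows inductively that every non-root node satisfies

$$w(v)=g_v\,w(p(v))+\psi_v.\tag{7}$$

This uses only the equations in $T_v$, so it also holds when there are two adjacent roots. When there is a single root $\rho$, we have $w(\rho)=\psi_\rho$.

In our applications $Z_d$ is lower triangular, and its $i$-th diagonal entry is a rational function of one variable $z_i$ with a simple pole at $0$. By induction, $g_v$ is lower triangular and its $i$-th diagonal entry has a simple zero at $0$. In particular, all inverses in (6) exist.

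### C.2 Limbs of random trees

The following facts are of a standard kind; compare Schwenk (1973) and Ralaivaosaona & Wagner (2015).

**Lemma C.1.** Each of the following holds with probability tending to $1$.

1. $\mathbf T_n$ has a limb isomorphic to a prescribed rooted binary tree with at most $\frac12\ln n$ nodes.
2. $\mathbf T_n$ has no two distinct isomorphic limbs whose size lies in $[3\ln n,n/2)$.

*Proof.* Let $H$ be a rooted tree with $t<n/2$ nodes and $\alpha_H$ automorphisms. Let $N_H$ count the limbs isomorphic to $H$. Two distinct limbs of size $t$ are disjoint, and both attach to the remaining nodes. With $(n)_t$ the falling factorial, Cayley's formula gives

$$\mathbb E N_H=\frac{(n)_t\,(n-t)^{n-t-1}}{\alpha_H\,n^{n-2}},\qquad \mathbb E\big[N_H(N_H-1)\big]=\frac{(n)_{2t}\,(n-2t)^{n-2t}}{\alpha_H^2\,n^{n-2}}.$$

For $t\le\frac12\ln n$, these are asymptotic to $ne^{-t}/\alpha_H$ and to its square. For binary $H$ we have $\alpha_H\le2^t$, so $\mathbb EN_H\to\infty$. Chebyshev's inequality proves the first claim.

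The bounds $n!\le e\sqrt n\,(n/e)^n$ and $m!\ge(m/e)^m$ show that the second expectation is at most $e\,n^{5/2}e^{-2t}/\alpha_H$. Also $\sum_{|H|=t}1/\alpha_H=t^{t-1}/t!\le e^t$. Summing over all $H$ with $3\ln n\le t<n/2$ gives $O(n^{-1/2})$, which proves the second claim. ∎

## D Proofs

### D.1 Proof of Theorem 2.4

**Phases as a triangular system**

Fix degree-local operators $S_i=f_{i1}(D)Af_{i2}(D)+f_{i3}(D)$ for $1\le i\le q$, and a real function $x$ on the nodes. Over $\mathbb R(z_1,\dots,z_q)$, let

$$y_0:=x,\qquad y_i:=(I-z_iS_i)^{-1}y_{i-1}.$$

The Taylor coefficients of $y_q$ are the vectors $S_q^{k_q}\cdots S_1^{k_1}x$.

Put $w_i:=f_{i2}(D)y_i$. At a node $v$ of degree $d$, the equation for $y_i$ reads

$$\frac{1-z_if_{i3}(d)}{z_if_{i1}(d)f_{i2}(d)}\,w_i(v)-\sum_{u\sim v}w_i(u)=\frac{y_{i-1}(v)}{z_if_{i1}(d)}.$$

For $i\ge2$, the right side is a degree-dependent multiple of $w_{i-1}(v)$, which we move to the left. Thus $w=(w_1,\dots,w_q)$ solves (5) with lower triangular $q\times q$ matrices $Z_d$ as in Appendix C.1. The source $b(v)$ depends only on $x(v)$ and $d(v)$. At the root of a binary limb $H$, the matrix $g_v$ is the response $g(H)$ from (3), with $Z_1,Z_3$ in place of $\zeta_1,\zeta_3$.

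**Lemma D.1.** If $2^j\ge q$, then $g(\mathcal A_j)=g(\mathcal B_j)$ as matrices.

*Proof.* Let $\mathcal N$ be the ideal of strictly lower triangular matrices in the ring of lower triangular matrices. Since $\mathcal N^q=0$, it suffices to prove that

$$\delta_j:=g(\mathcal A_j)-g(\mathcal B_j)\in\mathcal N^{2^j}.$$

Lemma B.1, applied to each diagonal entry, gives the case $j=0$.

For the inductive step, let $L:=Z_3-g(\mathcal A_j)-g(\mathcal B_j)$. By (1), the sums of the branch responses of $\mathcal A_{j+1}$ and $\mathcal B_{j+1}$ differ by

$$\eta:=(L-\delta_j)^{-1}+(L+\delta_j)^{-1}-2L^{-1}=2\sum_{i\ge1}(L^{-1}\delta_j)^{2i}L^{-1}.$$

The sum is finite and lies in $\mathcal N^{2^{j+1}}$. Finally, $\delta_{j+1}=g(\mathcal A_{j+1})\,\eta\,g(\mathcal B_{j+1})$. ∎

**One level per relabeling**

Let $T$ contain a limb $\mathcal A_J$, and let $T'$ contain $\mathcal B_J$ in its place. In this subsection, root both trees at the node to which the limb is attached.

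Regard (1) as a definition of ordered trees. The nodes at distance $2(J-j)$ below the top of the limb are then roots of specified copies of $\mathcal A_j$ or $\mathcal B_j$. Call these copies *$j$-blocks*. The *$j$-position* of a node of $T\sqcup T'$ is

- the node itself, if it lies outside the limb, where $T$ and $T'$ coincide;
- its level, if it lies in the limb strictly above the $j$-blocks;
- the corresponding node of $\mathcal A_j\sqcup\mathcal B_j$, if it lies in a $j$-block.

The $j$-position of a node determines its degree and the $j$-position of its parent. The $(j+1)$-position determines the $j$-position. A function on $T\sqcup T'$ is *$j$-matched* if it depends only on the $j$-position.

**Lemma D.2.** Suppose that $2^j\ge q$ and $j<J$. If $x$ is $j$-matched, then $S_q^{k_q}\cdots S_1^{k_1}x$ is $(j+1)$-matched.

*Proof.* By Lemma D.1, all roots of $j$-blocks have the same response. Hence $g$ is $j$-matched. The source $b$ is $j$-matched as well.

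Inside a $(j+1)$-block, (6) shows that $\psi$ depends only on the $(j+1)$-position. Likewise, $\psi$ takes one value $\psi_{\mathcal A}$ at the roots of $j$-blocks of type $\mathcal A_j$, and one value $\psi_{\mathcal B}$ at those of type $\mathcal B_j$.

A $(j+1)$-block of either type contains two $j$-blocks of each type. The value of $\psi$ at its root is therefore

$$g''\big(b''+g'(2b'+2\psi_{\mathcal A}+2\psi_{\mathcal B})\big),$$

where $g'',b''$ are the values on the level of that root and $g',b'$ are those one level below. This value does not depend on the type. Continuing upwards with (6), we find that $\psi$ is $(j+1)$-matched.

Applying (7) from the root downwards shows that $w$ is $(j+1)$-matched. So are $y_q$ and its Taylor coefficients. ∎

**Proof of the theorem**

Let $j_0:=\log_2q$. The labels $X_0$ are $j_0$-matched, and a node-wise function of matched functions is matched. Applying Lemma D.2 to each label coordinate shows inductively that $X_i$ is $(j_0+i)$-matched. The final features are thus $(J-1)$-matched.

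By (1), every $(J-1)$-position occurs equally often in $T$ and $T'$. Match the nodes by position, and match the edges to their parents accordingly. This bijection of edges preserves the features and degrees of both endpoints. Hence the outputs agree.

The limbs have $34\cdot4^J-1=s-1$ nodes. For the first consequence, attach each of them to an end of a path with $n-s+1\ge2$ nodes. The top of the limb is the only node of degree $3$ with a neighbor of degree $2$. An isomorphism of the two trees would therefore give $\mathcal A_J\cong\mathcal B_J$, which is false.

For the second consequence, Lemma C.1 provides a limb $\mathcal A_J$ in $\mathbf T_n$. All other limbs of that size are disjoint from it, both before and after the replacement. The number of limbs isomorphic to $\mathcal A_J$ thus drops by one, so the new tree is not isomorphic to $\mathbf T_n$. ∎

### D.2 Proof of Proposition 2.5

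We use three observations, valid for $i\ge1$.

(a) If $c_i$ determines a real function $f$, then by linearity $c_{i+1}$ determines every $M^kf$, and also $Gf$.

(b) Since $A=(D+I)M-I$, the color $c_{i+1}(v)$ determines $c_i(v)$ and the multiset of $c_i$-colors of the neighbors of $v$.

(c) If $c_i$ determines depth, then $c_{i+1}(v)$ determines which $c_i$-colors occur among the ancestors of $v$, and which occur in $T_v$. Indeed, two nodes of depths $h,h'$ are ancestor and descendant exactly when their distance is at most $|h-h'|$. Moreover, $(M^k)_{uv}>0$ exactly when $\operatorname{dist}(u,v)\le k$.

Observations (a) and (b) use that $c_1$ determines the degree. This holds because $M$ is irreducible and aperiodic with stationary distribution $(d(v)+1)/(3n-2)$, so

$$\lim_{k\to\infty}\big((M^\top)^k\mathbf 1\big)(v)=\frac{n(d(v)+1)}{3n-2}.$$

**Finding the roots**

Let $t(v):=\sum_u\operatorname{dist}(v,u)$. If $u$ is a neighbor of $v$ whose component in $T-v$ has $s_u$ nodes, then $t(u)-t(v)=n-2s_u$. Summing over the neighbors gives a classical identity (compare Graham & Lovász, 1978):

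$$(I-M)t=f,\qquad f(v):=\frac{2n-2-n\,d(v)}{d(v)+1}.$$

By telescoping, $\sum_{k\ge0}M^kf$ equals $t$ minus a constant that depends on the tree. By (a), $c_2$ determines this sum.

A node $v$ is a centroid exactly when $t(u)\ge t(v)$ for all its neighbors $u$. By (b), $c_3$ determines the roots. By (a), $c_4$ determines $\gamma$.

For $b\ge0$, the series $(Gb)(v)$ vanishes at $z=0$ to order exactly $1+\operatorname{dist}(v,\operatorname{supp}b)$. So $\gamma(v)$ has order $\operatorname{depth}(v)+1$, and $c_4$ determines depth. By (c), $c_5$ determines $\chi_0$.

**One refinement per relabeling**

Suppose that $c_{j+5}$ determines $\chi_j$. The series $w=Gb$ solves (5) with the scalars $Z_d=(d+1)/z-1$. For $b=\mathbf 1_{\rm roots}$ we have $\psi_u=0$ at every non-root node, so (7) gives

$$g_u=\gamma(u)/\gamma(p(u)).$$

Let $C$ be a $\chi_j$-color of depth $h'$. The color $\chi_{i+1}(v)$ determines $\chi_i(v)$, which is the only shallowest color counted by $m_i(v)$. Hence $\gamma$ has a single value $\gamma_C$ on $C$.

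Now take $b=\mathbf 1_C$. The products of responses in (6) telescope, and give

$$\psi_u=|C\cap T_u|\,\frac{\gamma_C}{\gamma(p(u))}.$$

Divide (7) at each node $u$ by $\gamma(u)\gamma_C$, and sum along the path $u_0,\dots,u_h=v$. The result is

$$\frac{w(v)}{\gamma(v)\gamma_C}=\frac{w(u_0)}{\gamma(u_0)\gamma_C}+\sum_{i=1}^h\frac{|C\cap T_{u_i}|}{\gamma(u_{i-1})\gamma(u_i)}.\tag{8}$$

The color $c_{j+6}(v)$ determines the left side of (8) and all the series $\gamma(u_i)$. The first term on the right has at most a simple pole at $z=0$, since $w(u_0)$ vanishes to order at least $h'+1$. The series $1/(\gamma(u_{i-1})\gamma(u_i))$ has a pole of order exactly $2i+1$.

We can therefore read off the counts $|C\cap T_{u_i}|$ for $i=h,h-1,\dots,1$ in turn, from the coefficients of $z^{-2h-1},\dots,z^{-3}$. Doing this for every $C$ gives $\chi_{j+1}(v)$. ∎

### D.3 Proof of Theorem 2.6

**Lemma D.3.** Let $x_1,\dots,x_k$ and $y_1,\dots,y_k$ be nonnegative vectors with the same sum $\Sigma$, where $k\ge1$. If $\|x_a-y_b\|_1\ge\lambda>0$ for all $a,b$, then $2\|\Sigma\|_1\ge4\lambda$.

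*Proof.* Necessarily $k\ge2$. In each coordinate,

$$\sum_{a,b}\min(x_a,y_b)\ge\sum_a\min(x_a,\Sigma)=\Sigma.$$

Since $|x-y|=x+y-2\min(x,y)$, we obtain

$$k^2\lambda\le\sum_{a,b}\|x_a-y_b\|_1\le2(k-1)\|\Sigma\|_1.$$

The claim follows from $k^2\ge4(k-1)$. ∎

**The inequality**

We use induction on $j$. The case $j=0$ holds because count vectors are integral.

A $\chi_j$-color determines the depth and the $\chi_j$-colors of all non-root ancestors, so it makes sense to say that one color *lies under* another. We include equality in this relation. For $j\ge1$, the color $\chi_j(v)$ also determines $m_{j-1}(v)$ and $\chi_{j-1}(v)$.

Let $j\ge1$ and $\delta:=m_j(u)-m_j(u')\ne0$. Choose a color $C$ of least depth with $\delta(C)\ne0$. It is deeper than $u$, because $u$ and $u'$ have the same color. Let $P$ be the $\chi_j$-color of the parents of its nodes, and let $Q$ be the $\chi_{j-1}$-color of its nodes. By the choice of $C$, we have $\delta(P)=0$.

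List as $C_1,\dots,C_t$ all $\chi_j$-colors with parent color $P$ and previous color $Q$. Let $\mu_i$ be the value of $m_{j-1}$ on $C_i$. The sequence $C_i$ is the sequence $P$ followed by $\mu_i$, so the $\mu_i$ are distinct. They belong to nodes of the same $\chi_{j-1}$-color. By induction, their pairwise distances are at least $4^{j-1}$.

For a node $v$ of color $P$, add up $m_{j-1}$ over its children of previous color $Q$. The result is the restriction of $m_{j-1}(v)$ to the colors lying under $Q$. It is thus a vector $\nu$ that does not depend on $v$. Summing over the nodes of color $P$ in $T_u$, and subtracting the same sum for $T_{u'}$, gives

$$\sum_i\delta(C_i)\,\mu_i=\delta(P)\,\nu=0.$$

Each $\mu_i$ has $Q$-coordinate $1$, so $\sum_i\delta(C_i)=0$ as well. Repeat each $\mu_i$ exactly $|\delta(C_i)|$ times, and divide the copies into two lists by the sign of $\delta(C_i)$. The lists are nonempty, and have equal lengths and equal sums. Lemma D.3 yields

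$$\sum_i|\delta(C_i)|\,\|\mu_i\|_1\ge4^j.$$

Every node of color $C_i$ has a subtree with $\|\mu_i\|_1$ nodes. Hence the entries of $\delta$ at the colors lying under $C_i$ add up to $\delta(C_i)\|\mu_i\|_1$. These sets of colors are disjoint for different $i$. Therefore $\|\delta\|_1\ge4^j$.

**The isomorphism**

Let $j\ge1$ and $2|T_u|\le4^j$. Equal $\chi_j$-colors give $|T_u|=|T_{u'}|$. The contributions of $u$ and $u'$ cancel, so

$$\|m_j(u)-m_j(u')\|_1\le2|T_u|-2<4^j.$$

Thus $m_j(u)=m_j(u')$. Colors determine depth, so the children of $u$ and $u'$ can be paired by $\chi_j$-color. By induction on size, paired children have isomorphic subtrees. ∎

### D.4 Proof of Theorem 2.2

**Lower bounds**

Apply Theorem 2.4 with $q=2$, so that $s=2176\cdot4^r$.

For the first part, take $r=\lfloor\log_4n\rfloor-6$. If $r<0$, there is nothing to prove. Otherwise $n\ge4096\cdot4^r>s$, so some $n$-node tree has an $r$-twin.

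For the second part, take $r=\ell-7$. Then $\ln n\ge16384\cdot4^r>2s$, so $\mathbf T_n$ has an $r$-twin with probability tending to $1$.

**Reading colors from the PWLR vector**

Let $r\ge5$. Compute $c_r$, and let the last relabeling assign distinct powers of two to its colors. For $k_1=k_2=0$, a nonzero height $|2^a-2^b|$ determines the colors of both endpoints.

Every non-root node is the deeper end of exactly one edge, and that edge has nonzero height. Every root has a positive number of children, which its color determines. Hence $\varphi_{H_0}$ determines the number of nodes of each $c_r$-color. It remains to reconstruct the tree from these numbers.

**All trees**

Let $j:=\lceil\log_4n\rceil$. By Proposition 2.5 and Theorem 2.6, $c_{j+5}$ determines the subtree of every non-root node. By observation (b), the $c_{j+6}$-color of a root determines the subtrees of its children. If there are two roots, they are joined by an edge. This determines the tree, so $R(T)\le j+6$.

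**Random trees**

Let $j:=\ell+3$, so that $4^j>6\ln n$. Call a non-root node *small* if its subtree has fewer than $3\ln n$ nodes, and *large* otherwise. Call a large node *minimal* if all its children are small. Then:

- By Proposition 2.5 and Theorem 2.6, $c_{j+5}$ determines whether a node is small and, if it is, its subtree.
- By (b), $c_{j+6}$ determines the subtrees at the small children of a node. It also determines whether the node is minimal and, if it is, its subtree.
- By (c), $c_{j+7}(v)$ determines the set $\Lambda(v)$ of isomorphism types of subtrees at minimal nodes in $T_v$.

By Lemma C.1, with probability tending to $1$ the minimal nodes of $\mathbf T_n$ have pairwise non-isomorphic subtrees. This property can be read from the $c_{j+7}$-color counts, so any $n$-node tree $T'$ with the same counts also has it.

In either tree, distinct nodes of equal depth then have disjoint sets $\Lambda$. A large node $v$ has $\Lambda(v)\ne\emptyset$, and its parent is the unique node one level higher whose set contains $\Lambda(v)$. Hence a color-preserving bijection between the roots and large nodes of the two trees preserves adjacency. It extends to the attached small subtrees, which the colors determine. Thus $T'\cong\mathbf T_n$, and $R(\mathbf T_n)\le j+7=\ell+10$. ∎
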